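# TIGHT TUPLES: MEASURING DIRECTIONAL COVERING COMPLEXITY VIA PAIRWISE COSINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teacher guidance is meant to concentrate the perturbation directions of federated sharpness-aware minimization, and FedTeas measures this effect by a Monte Carlo ratio of angular covering numbers. We ask how many sampled directions such a measurement needs. In dimension $d$, guidance of small strength $\lambda$ can multiply the covering number by $e^{\Omega(\lambda d)}$, so the basic task is to tell complexity at most $k$ from complexity at least $e^L$. For $\log(kd)\lesssim L\lesssim d$, Monte Carlo covering needs $\Theta(kd/L)$ samples. At a fixed tolerance, no method saves more than a logarithmic factor. When the tolerance is optimized, the sample complexity falls to
$$\Theta\Big(\frac{kd\log k}{L^2}+k\sqrt{d/L}\Big).$$
The saving is polynomial in $d$ near $L=d^{1/3}$ and requires no assumption on the distribution. The optimal test examines pairwise cosines. Its analysis rests on a new tail inequality, proved through entropic optimal transport.

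## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) evaluates each gradient at a perturbed model (Foret et al., 2021). In federated learning, each client computes this perturbation from its own data (Qu et al., 2022). FedTeas (Anonymous, 2027) tilts the perturbation with a distillation gradient and introduces a quantity to describe the result. The *relative directional covering complexity* divides the number of spherical caps needed to cover most guided directions by the number needed without guidance. The logarithm of its client average enters a generalization bound, and the reported Monte Carlo averages all lie between 0.93 and 1.11.

It is not clear what such an estimate reveals. The directions have millions of coordinates, and a finite sample fits into a smaller cap than its population does. We therefore ask: **how many directions must be sampled to detect even a very large change in covering complexity, and is covering the sample the best way to detect it?**

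We obtain three results.

- **Large changes can go unnoticed.** A weak teacher can align every direction more closely with itself and still increase the covering number exponentially. Monte Carlo covering separates $k$ from $e^L$ only after $\Theta(kd/L)$ samples, which is nearly optimal at a fixed tolerance.
- **A distribution-free tail inequality.** If every cap has mass at most $e^{-L}$, then $m$ samples imitate the pairwise cosines of a single cap with probability at most $\exp(-c\min\{mL,m^2L^2/d\})$. This is our main technical result.
- **The optimal sample complexity.** For the tolerance-optimized covering number, the inequality yields a test that is polynomially cheaper than covering the sample. We prove a matching lower bound.

## 2 RELATED WORK

Let $a$ and $b$ be the normalized task and distillation gradients, and let $\lambda$ be their effective relative weight. FedTeas perturbs along
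$$u_\lambda=\frac{a+\lambda b}{\|a+\lambda b\|}. \tag{1}$$
Fix an angle $\delta\in(0,\pi/2)$. For a law $P$ on $\mathbb S^{d-1}$, let $\mathcal N(P;\zeta)$ be the least number of closed caps of radius $\delta$ whose union has mass at least $1-\zeta$. Following the description in Appendix C.1 of FedTeas, the complexity ratio of a client is
$$C=\mathcal N(P^{\rm KD};\zeta)\big/\mathcal N(P^{\rm base};\zeta), \tag{2}$$
where $P^{\rm KD}$ and $P^{\rm base}$ are the laws of $u_\lambda$ and $a$. By *Monte Carlo covering* we mean replacing each law by its empirical law $P_n$.

The closest statistical problem is testing whether a law can be covered by $k$ balls (Alon et al., 2003). At constant accuracy, Blais et al. (2021) give an upper bound of $O(kd\log k)$ samples. They also derive a lower bound of $\Omega(kd/\log(kd))$ from support-size estimation (Valiant & Valiant, 2011; Wu & Yang, 2019). Chen et al. (2026) tighten the corresponding bound for halfspaces. The clustering bounds do not exploit a gap between $k$ and $e^L$. Core-sets (Bădoiu & Clarkson, 2008) can exploit it and lead to about $kd/L$ samples. We know of no earlier distribution-free bound below that scale.

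Rates of the form $d/L^2$ are known in Gaussian models, where $L$ plays the role of a squared mean separation. Examples are mixture detection (Banks et al., 2018) and robust mean testing (Canonne et al., 2023). Removing the diagonal of a Gram matrix is also a familiar device (Chen & Qin, 2010). Our upper bound obtains this rate with no distributional model under either hypothesis.

Our proof uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). It also uses the Hubbard–Stratonovich identity, in the spirit of the Gaussian decompositions of Eldan (2020). The lower bounds adapt standard constructions, credited where they appear.

## 3 THE TIGHT-TUPLE TEST

We first remove the tolerance parameter by charging for caps per unit of covered mass.

**Definition 1** (Tolerance-optimized covering number).
$$\mathcal N_*(P)=\inf_{0\le\zeta<1}\frac{\mathcal N(P;\zeta)}{1-\zeta}=\frac1{\sup_{\text{caps }A}P(A)}.$$

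Monte Carlo covering has a simple bias. If $m$ unit vectors have pairwise cosine $q$, they lie in a cap whose radius has squared cosine $q+(1-q)/m$. The second term comes from the diagonal of their Gram matrix. A change of order $L/d$ in this squared cosine can change the covering number by $e^L$, so the bias matters until $m\approx d/L$.

We therefore discard the diagonal. Rescale each direction $u$ to $x=u/\sin\delta$, so that caps correspond to unit balls (Lemma A.1). Put
$$s(x,x')=1-\tfrac12\|x-x'\|^2=\frac{\langle u,u'\rangle-\cos^2\delta}{\sin^2\delta}.$$
The first expression defines $s$ on all of $\mathbb R^d$. For an index set $T$, define
$$S(T)=\sum_{i,l\in T,\ i\ne l}s(x_i,x_l),\qquad \Psi(T)=\min_{T'\subseteq T}\big\{S(T')+\tau|T\setminus T'|\big\},\qquad \tau=10^5.$$

**Definition 2** (Tight tuple). Let $m\ge4$ be even and let $\eta=L/(40d)$. An $m$-tuple in $\mathbb R^d$ is *$L$-tight* if it has diameter at most 2 and, for every integer $j\in[m/2,m]$, the average of $\Psi(T)$ over its $j$-element index sets is at least $-\eta m^2/32$.

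**The test.** For a large absolute constant $K$, take the least even $m\ge K(d\log k/L^2+\sqrt{d/L})$. Draw $n=200km$ directions. Report $\mathcal N_*\le k$ if some $m$ of them form an $L$-tight tuple, and report $\mathcal N_*\ge e^L$ otherwise.

**Remark 1.** The minimum in $\Psi$ prevents a few central points from supplying the whole score. The test does not need to locate a cap of large population mass.

## 4 THEORETICAL ANALYSIS

The letters $c$ and $K$ denote small and large positive constants that may change between occurrences. They may depend on $\delta$, and in Theorem 1 also on $\zeta$ and $\varepsilon$. A test *succeeds* if it is correct with probability at least $2/3$ on every law in either hypothesis.

### 4.1 FIXED TOLERANCE

**Assumption 1** (Gap). *The integer $k$ is at least 4, and $K\log(kd)\le L\le cd$.*

Gaps of this size arise from (1) even when $b$ and $\lambda$ are constant.

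**Proposition 1** (Guidance can disperse directions). *For every unit vector $b$ and every $0<\lambda<2\cos\delta$, there is a baseline law supported on one cap for which*
$$C\ge(1-\zeta)\exp\big((d-1)\lambda(\cos\delta-\lambda/2)\big).$$

*Proof.* See Appendix C.1. □

**Theorem 1** (Monte Carlo covering). *Fix $0<\varepsilon<\min\{\zeta,1-\zeta\}$. Under Assumption 1, consider testing $\mathcal N(P;\zeta-\varepsilon)\le k$ against $\mathcal N(P;\zeta+\varepsilon)\ge e^L$.*

*(a) The rule that checks whether $\mathcal N(P_n;\zeta)\le k$ succeeds when $n\ge Kkd/L$.*

*(b) Some law in the second hypothesis has $\mathcal N(P_n;0)\le k$ with probability at least $0.9$ whenever $n\le ckd/L$.*

*(c) Every successful test needs $n\ge c\,(kd/L)/\log(kd/L)$.*

*Proof.* See Appendices B.3 and C.2. □

### 4.2 OPTIMIZED TOLERANCE

Call a law on $\mathbb R^d$ *$L$-diffuse* if every closed unit ball has mass at most $e^{-L}$.

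**Theorem 2** (Tail inequality). *There are absolute constants $c,K>0$ with the following property. If $K\log(2d)\le L\le d$ and $P$ is $L$-diffuse, then for every even $m\ge4$,*
$$P^{\otimes m}(L\text{-tight})\le\exp\Big(-c\min\Big\{mL,\ \frac{m^2L^2}{d}\Big\}\Big).$$

*Proof.* See Appendix B.1. □

The exponent is quadratic in $m$ until $m\approx d/L$. It therefore pays for a search over $(Kk)^m$ tuples as soon as $m\approx d\log k/L^2$.

**Theorem 3** (Optimal sample complexity). *Under Assumption 1, the least number of samples with which a test of $\mathcal N_*(P)\le k$ against $\mathcal N_*(P)\ge e^L$ can succeed is*
$$\Theta\Big(\frac{kd\log k}{L^2}+k\sqrt{\frac dL}\Big).$$
*The tight-tuple test attains this order.*

*Proof.* See Appendices B.2 and C.3. □

**Corollary 1** (The ratio). *The lower bounds in Theorems 1 and 3 also hold for deciding whether the corresponding guided-to-baseline ratio is at most $k$ or at least $e^L$. They hold even if the test observes pairs $(a,u_\lambda)$ and knows a fixed $b$ and a fixed $\lambda=\Theta(L/d)$.*

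*Proof.* See Appendix C.1. □

**Effect of the tolerance.** At a fixed $\zeta$, a law with a huge covering number may contain heavy atoms. These atoms can imitate the repeated samples of a concentrated law, which gives Theorem 1(c). A large $\mathcal N_*$ rules them out, and two obstructions remain. A cluster can hide among the many subsets of the sample, or it can consist of $d/L$ atoms of which none has been sampled twice. Theorem 3 shows that no other law is harder, up to a constant factor.

## 5 COMPARISON OF THE ESTIMATORS

**Rates.** Table 1 summarizes the bounds. By Theorem 1(b), whose hard law is diffuse, the empirical value $\mathcal N_*(P_n)$ is also misleading for $n\le ckd/L$. For fixed $k$, the largest saving is of order $d^{1/3}$.

Table 1: Sample sizes, with constants suppressed.

| Target | Method | General | Fixed $k$, $L=d^{1/3}$ |
|---|---|---|---|
| $\mathcal N(\cdot;\zeta)$ | Monte Carlo covering | $kd/L$ | $d^{2/3}$ |
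| $\mathcal N(\cdot;\zeta)$ | Lower bound for all tests | $(kd/L)/\log(kd/L)$ | $d^{2/3}/\log d$ |
| $\mathcal N_*$ | Tight tuples (optimal) | $kd\log k/L^2+k\sqrt{d/L}$ | $d^{1/3}$ |

**An instance at ResNet-18 scale.** Take $d=1.1\times10^7$, $\delta=1$, $\zeta=0.1$ and $\lambda=10^{-4}$ in Proposition 1. The true ratio exceeds $e^{590}$. By Lemma C.1, Monte Carlo covering with up to 578 samples returns exactly 1, except with negligible probability. This is a constructed law, and we do not claim that trained networks produce it.

## 6 CONCLUSION AND LIMITATIONS

A Monte Carlo covering ratio near 1 is compatible with an exponentially large true ratio. At a fixed tolerance, little can be done about this without more samples. For the tolerance-optimized covering number, pairwise cosines give a polynomial saving and attain the optimal rate.

Our test uses exhaustive search and large constants, so it establishes a statistical rate and is not a practical algorithm. The results require $L\ge K\log(kd)$. A logarithmic gap remains between parts (a) and (c) of Theorem 1. We report no experiments.

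## REFERENCES

N. Alon, S. Dar, M. Parnas, and D. Ron. Testing of clustering. *SIAM J. Discrete Math.*, 2003.

Anonymous. FedTeas: Federated learning via teacher distillation and sharpness-aware minimization. Submitted to *ICLR*, 2027.

M. Bădoiu and K. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 2008.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing. *FOCS*, 2023.

S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010.

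X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.

Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

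P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A PRELIMINARY LEMMAS

**Lemma A.1** (Caps and balls). *For $0<\psi<\pi/2$, a subset of the unit sphere lies in a cap of radius $\psi$ if and only if it lies in a Euclidean ball of radius $\sin\psi$.*

*Proof.* The cap centered at $w$ lies in the ball of radius $\sin\psi$ centered at $w\cos\psi$. Conversely, suppose $\|u\|=1$ and $\|u-z\|\le\sin\psi$. Then $z\ne0$ and $2\langle u,z\rangle\ge\cos^2\psi+\|z\|^2\ge2\|z\|\cos\psi$. □

**Lemma A.2** (Enlarging a ball). *If $P$ is $L$-diffuse and $L\ge10$, every ball of squared radius $1+\eta$, where $\eta=L/(40d)$, has mass at most $e^{-L/2}$.*

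*Proof.* Let $M(r)$ be the supremum of the masses of balls of squared radius $r\ge1$. Let $\xi$ be uniform on $\{\pm1\}^d$. The Paley–Zygmund inequality and symmetry give $\Pr(\langle y,\xi\rangle\ge\|y\|/2)\ge3/32$. If $\|y\|\ge1$, this event implies
$$\|y-\xi/(2d)\|^2\le\|y\|^2-1/(4d).$$
Thus a random translate of a ball of squared radius $r$ captures each point of the surrounding shell, out to squared radius $r+1/(4d)$, with probability at least $3/32$. Hence
$$M(r+1/(4d))\le(1+32/3)M(r)\le e^{5/2}M(r).$$
Iterating gives $M(1+\eta)\le e^{10d\eta+5/2-L}\le e^{-L/2}$. □

The next lemma shows that dependence between two diffuse points can raise their expected score by only $O(1/L)$ per unit of mutual information.

**Lemma A.3** (Two-point inequality). *Let $0<\eta\le1$. Suppose $Q$ is supported in a ball of radius 2 and gives mass at most $e^{-L/4}$ to every ball of squared radius $1+\eta$. If $X$ and $Y$ both have law $Q$, then*
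$$\mathbb E\,s(X,Y)\le-\eta+\frac{400}{L}I(X;Y)+2e^{-L/16}.$$

*Proof.* Center the supporting ball at the origin and set $\beta=L/400$. We use the structure theorem of entropic optimal transport (Nutz, 2021). For a bounded measurable cost $h$, the functional $\int h\,d\Pi+\mathrm{KL}(\Pi\|Q\otimes Q)$ has a unique minimizer among couplings of $Q$ with itself. Its density with respect to $Q\otimes Q$ has the form $f_1(x)f_2(y)e^{-h(x,y)}$.

Apply this with $h=-\beta s$. The minimizer $\Pi_*$ is symmetric by uniqueness, so its density can be written as $f(x)f(y)e^{\beta\langle x,y\rangle}$. Optimality and nonnegativity of relative entropy give
$$\mathbb E\,s(X,Y)\le\mathbb E_{\Pi_*}s+I(X;Y)/\beta. \tag{3}$$
Since $|\langle x,y\rangle|\le4$, normalization gives $\int f\,dQ\ge e^{-2\beta}$. The marginal equation $f(x)\int f(y)e^{\beta\langle x,y\rangle}dQ(y)=1$ then gives $f\le e^{6\beta}$.

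Let $g$ be a standard Gaussian vector and put $e_g(x)=\exp(\sqrt\beta\langle g,x\rangle-\beta\|x\|^2/2)$. Then
$$\mathbb E_g[e_g(x)e_g(y)]=e^{\beta\langle x,y\rangle},\qquad \mathbb E_g[e_g(x)^2e_g(y)^2]\le e^{24\beta}.$$
Give $(g,X',Y')$ the density $f(x)e_g(x)f(y)e_g(y)$ with respect to the product of the Gaussian law and $Q\otimes Q$. The pair $(X',Y')$ has law $\Pi_*$. Given $g$, its two points are independent and identically distributed, with some mean $z_g$. Therefore
$$\mathbb E_{\Pi_*}s=1-\mathbb E\|X'-z_g\|^2\le-\eta+2q,\qquad q=\Pr(\|X'-z_g\|^2\le1+\eta).$$
Under the product law, the event defining $q$ has probability at most $e^{-L/4}$. The density has $L^2$ norm at most $e^{24\beta}$. Cauchy–Schwarz gives $q\le e^{-L/8+24\beta}\le e^{-L/16}$. Substitute in (3). □

## B UPPER BOUNDS

### B.1 PROOF OF THEOREM 2

Write the probability of tightness as $e^{-m\kappa}$. We may assume $\kappa\le L/128$, and must show $\kappa\ge cmL^2/d$. Let $(X_1,\dots,X_m)$ have law $P^{\otimes m}$ conditioned on tightness. This law is exchangeable, and its relative entropy from $P^{\otimes m}$ is $m\kappa$.

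**Pinning.** Let $Q_i$ be the conditional law of $X_{i+1}$ given $X_{\le i}$, and let $\kappa_i=\mathbb E\,\mathrm{KL}(Q_i\|P)$. The chain rule and exchangeability give
$$\sum_{i=0}^{m-1}\kappa_i=m\kappa,\qquad \kappa_{i+1}-\kappa_i=I(X_{i+1};X_{i+2}\mid X_{\le i})\ge0.$$
Hence $\kappa_{m/2}\le2\kappa$, and some $i\in[1,m/2-1]$ satisfies
$$\kappa_i\le2\kappa,\qquad I(X_{i+1};X_{i+2}\mid X_{\le i})\le8\kappa/m. \tag{4}$$
Fix this $i$. Write $X=X_{i+1}$, $Y=X_{i+2}$ and $G=\{dQ_i/dP\le e^{L/8}\}$. The function $r\log r-r+1$ is nonnegative, and is at least $rL/16$ for $r>e^{L/8}$. Integrating it at $r=dQ_i/dP$ gives
$$\mathbb E\,Q_i(G^c)\le32\kappa/L.$$
In particular, the event $E=\{X,Y\in G\}$ has probability at least $1/2$.

**Lower bound on the score.** Let $T=\{i+1,\dots,m\}$ and $j=|T|\ge m/2+1$. Tightness and exchangeability give $\mathbb E\Psi(T)\ge-\eta m^2/32$. Taking $T'=\{l\in T:X_l\in G\}$ in the definition of $\Psi$ yields
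$$j(j-1)\,\mathbb E[s(X,Y)\mathbf 1_E]+32\tau j\kappa/L\ge-\eta m^2/32.$$
Consequently,
$$\mathbb E[s(X,Y)\mathbf 1_E]\ge-\frac\eta8-\frac{64\tau\kappa}{mL}. \tag{5}$$

**Upper bound on the score.** Fix a value of $X_{\le i}$. Let $p$ be the conditional probability of $E$, and let $I$ be the mutual information of the conditional pair. We claim that
$$\mathbb E[(s(X,Y)+\eta)\mathbf 1_E\mid X_{\le i}]\le400I/L+2e^{-L/16}. \tag{6}$$
If $p<e^{-L/8}$, this follows from $s+\eta\le2$.

Otherwise, condition also on $E$. The two points then have a common marginal, which is at most $e^{L/4}P$ and is supported within distance 2 of $X_1$. By Lemma A.2, this marginal satisfies the hypotheses of Lemma A.3. The new mutual information $I'$ satisfies $pI'\le I$, because the chain rule gives
$$I(X;Y)\ge I(X;Y\mid\mathbf 1_G(X),\mathbf 1_G(Y)).$$
Multiplying the conclusion of Lemma A.3 by $p$ proves (6).

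Average (6) and apply (4) to obtain
$$\mathbb E[s(X,Y)\mathbf 1_E]\le-\frac\eta2+\frac{3200\kappa}{mL}+2e^{-L/16}.$$
The last term is at most $\eta/8$ because $L\ge K\log(2d)$. Comparison with (5) gives $\eta/4\le(3200+64\tau)\kappa/(mL)$. Since $\eta=L/(40d)$, this is the required bound. □

### B.2 UPPER BOUND IN THEOREM 3

**Lemma B.1** (Every ball produces tight tuples). *Let $\mu$ be a law on a unit ball, and let $m\ge4$ be even with $\eta m^2/32\ge8100$. There is a law $\mu'\le20\mu$ under which $m$ independent points are $L$-tight with probability at least $0.8$.*

*Proof.* The diameter condition is automatic. Center the ball at the origin and lift $x$ to $(x,\sqrt{1-\|x\|^2})$. This cannot decrease distances, so it cannot increase $\Psi$. We may therefore assume that all points are unit vectors. Then
$$s(x,y)=\langle x,y\rangle,\qquad S(T)=\Big\|\sum_{i\in T}x_i\Big\|^2-|T|\ge-|T|. \tag{7}$$
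Let $f$ range over probability densities with respect to $\mu$ that are bounded by 2. Let $W$ range over positive semidefinite matrices of trace 1. The minimax theorem gives
$$\theta:=\min_f\|\mathbb E_\mu[fxx^\top]\|_{\rm op}=\max_W\min_f\mathbb E_\mu[f\,x^\top Wx].$$

*Case 1: $\theta>40/m$.* For an optimal $W$, the set $\{x^\top Wx>40/m\}$ has mass at least $1/2$. Otherwise, the normalized indicator of its complement would contradict the value of $\theta$.

Let $g\sim N(0,W)$. For each $x$ in this set, the events $\langle g,x\rangle\ge\sqrt{40/m}$ and $\|g\|^2\le20$ hold together with probability at least $0.15-0.05$. Thus some unit vector $w$ satisfies $\langle w,x\rangle\ge\sqrt{2/m}$ on a set of mass at least $1/20$. Let $\mu'$ be $\mu$ conditioned on that set.

If $|T'|=r$, then (7) gives $S(T')\ge2r^2/m-r\ge-(m/2-r)_+$. Hence $\Psi(T)\ge0$ whenever $|T|\ge m/2$.

*Case 2: $\theta\le40/m$.* Let $\mu_1=f\mu$ for an optimal $f$, and put $\sigma^2=\iint\langle x,y\rangle^2d\mu_1d\mu_1$. For a standard Gaussian $g$, let $h_g(x)=1+\frac12\operatorname{sign}\langle g,x\rangle$. Grothendieck's arcsine identity gives
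$$\mathbb E_g\Big\|\int h_g(x)\,x\,d\mu_1\Big\|^2=\iint\langle x,y\rangle\Big(1+\frac{\arcsin\langle x,y\rangle}{2\pi}\Big)d\mu_1d\mu_1\ge\frac{\sigma^2}{2\pi}.$$
Fix a $g$ achieving at least this value, and normalize $h_g\mu_1$ to a law $\mu'\le3\mu_1\le6\mu$. Its mean $z$ and second-moment matrix $\Sigma$ satisfy
$$\|\Sigma\|_F^2\le9\sigma^2\le128\|z\|^2,\qquad\|\Sigma\|_{\rm op}\le120/m.$$

Draw $x_1,\dots,x_m$ independently from $\mu'$. Set $y=m\|z\|$, $S=S(\{1,\dots,m\})$, and
$$D_i=\sum_{l\ne i}\langle x_i,x_l\rangle,\qquad Z=\sum_iD_i^2+\sum_{i\ne l}\langle x_i,x_l\rangle^2.$$
Expanding the moments gives $\mathbb ES\ge y^2/2$ and
$$\operatorname{Var}S\le2m^2\|\Sigma\|_F^2+4m^3z^\top\Sigma z\le736y^2,\qquad \mathbb EZ\le2m^2\|\Sigma\|_F^2+m^3z^\top\Sigma z\le376y^2.$$
By the inequalities of Chebyshev and Markov, with probability at least $0.8$,
$$S\ge y^2/2-90y\ge y^2/4-8100,\qquad Z\le4000y^2. \tag{8}$$

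Let $D_i^T$ be the sum defining $D_i$, restricted to $l\in T$. For $R\subseteq T$,
$$S(T\setminus R)=S(T)-2\sum_{i\in R}D_i^T+S(R).$$
Using $S(R)\ge-|R|$ and $2D\le(\tau-1)+D^2/(\tau-1)$, we obtain
$$\Psi(T)\ge S(T)-\frac1{\tau-1}\sum_{i\in T}(D_i^T)^2.$$
Average over sets of size $j\ge m/2$. The first term becomes $\omega S$, where $\omega=j(j-1)/(m(m-1))\in[1/6,1]$. Given $i\in T$, the mean of $(D_i^T)^2$ is
$$p_2D_i^2+(p_1-p_2)\sum_{l\ne i}\langle x_i,x_l\rangle^2,$$
where $p_1\ge p_2$ are the probabilities that one and two given further indices lie in $T$. So the sum of squares averages to at most $Z$. On the event (8), the average of $\Psi$ is at least
$$y^2/24-8100-4000y^2/(\tau-1)\ge-8100.\qquad\square$$

We now analyze the test. If $\mathcal N_*(P)\le k$, some unit ball has mass at least $1/k$ after rescaling, since the supremum over closed caps is attained. The choice $m\ge K\sqrt{d/L}$ allows us to apply Lemma B.1, which gives a law $\mu'\le20kP$. Rejection sampling turns each observation into a draw from $\mu'$ with probability $1/(20k)$. Among $200km$ observations, at least $m$ are retained with probability at least $0.95$. A tight tuple therefore exists with probability at least $0.76$.

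If $\mathcal N_*(P)\ge e^L$, the rescaled law is $L$-diffuse. By Theorem 2 and a union bound, a tight tuple exists with probability at most
$$\Big(200ek\cdot\exp\big(-c\min\{L,mL^2/d\}\big)\Big)^m.$$
This is below $1/3$, because both entries of the minimum are at least $K\log k$. □

### B.3 PROOF OF THEOREM 1(a)

Under the first hypothesis, apply Hoeffding's inequality to a fixed optimal cover.

Under the second, rescale and repeatedly remove a unit ball containing more than $e^{-L}$ of mass not yet removed. The process stops after fewer than $e^L$ steps. The union $H$ of the removed balls therefore has $P(H)<1-\zeta-\varepsilon$. By Assumption 1, the law $P(\cdot\mid H^c)$ is $L/2$-diffuse.

Set $m=2\lceil\varepsilon n/(8k)\rceil$, so that $m\ge Kd/L$ and $km\le\varepsilon n/2$. By (7), any $m$ points in a unit ball have $\Psi(T)\ge-m$ for all $T$, and so are $L/2$-tight. By Theorem 2, the probability that some unit ball contains $m$ sample points outside $H$ is at most $(4ek/\varepsilon)^me^{-cmL}\le0.1$.

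Also, $P_n(H)<1-\zeta-\varepsilon/2$ with probability at least $0.9$. When both estimates hold, any $k$ balls have empirical mass at most $P_n(H)+km/n<1-\zeta$. □

## C LOWER BOUNDS

### C.1 PROOFS OF PROPOSITION 1 AND COROLLARY 1

Put $D=d-1$ and identify $b^\perp$ with $\mathbb R^D$. For $v\in\mathbb S^{D-1}$, let $a=-b\cos\delta+v\sin\delta$. All these directions lie in the cap centered at $-b$. With $\gamma^2=2\lambda\cos\delta-\lambda^2$, equation (1) becomes
$$u_\lambda=\frac{(\lambda-\cos\delta)\,b+v\sin\delta}{\sqrt{1-\gamma^2}}.$$
Call $\{v:\langle w,v\rangle\ge\gamma\}$, for a unit vector $w$, a *$\gamma$-cap*. The map $v\mapsto u_\lambda$ multiplies distances by $\sin\delta/\sqrt{1-\gamma^2}$. By Lemma A.1, a set lies in a $\gamma$-cap exactly when its image lies in a cap of radius $\delta$. The baseline covering number is 1, so the ratio equals the covering number of the law of $v$ by $\gamma$-caps. The same holds for $\mathcal N_*$.

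The uniform law $U$ on $\mathbb S^{D-1}$ gives each $\gamma$-cap mass at most $e^{-D\gamma^2/2}$ (Ball, 1997). This proves Proposition 1.

Below we construct hard laws for $v$ with $\gamma^2=4L/D$. This corresponds to $\lambda=\cos\delta-\sqrt{\cos^2\delta-\gamma^2}=\Theta(L/d)$. Each pair $(a,u_\lambda)$ is a known function of $v$, so those constructions also prove Corollary 1. □

From now on, every $\gamma$-cap has $U$-mass at most $e^{-2L}$. Put $N_0=\lfloor1/(16\gamma^2)\rfloor=\Theta(d/L)$.

**Lemma C.1** (Small random sets fit in a cap). *If $\gamma^2\ge1/D$, then $N_0$ independent uniform points lie in one $\gamma$-cap with probability at least $1-2e^{-D/32}$.*

*Proof.* Obtain the points by normalizing the rows of an $N_0\times D$ standard Gaussian matrix $A$. Its singular values lie within $\sqrt{N_0}+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=\sqrt D/4$ places them in $[\sqrt D/2,2\sqrt D]$.

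There is then a solution of $Aw=\mathbf 1$ with $\|w\|\le2\sqrt{N_0/D}$. Every row has norm at most $2\sqrt D$, so its cosine with $w$ is at least $1/(4\sqrt{N_0})\ge\gamma$. □

### C.2 PROOF OF THEOREM 1(b, c)

For (b), use $U$, which has covering number at least $(1-\zeta-\varepsilon)e^{2L}\ge e^L$. Split a sample of size at most $M=kN_0$ into $k$ groups and apply Lemma C.1.

For (c), we combine the reduction of Blais et al. (2021) with Chebyshev moment matching (Wu & Yang, 2019). We may assume that $M$ exceeds a large constant. Set $\ell=\lceil\log M\rceil$, $r=20\ell$ and $y_0=c_0/\ell$, with $c_0$ small.

Lagrange interpolation at the $r+1$ Chebyshev extremal points of $[y_0,\ell]$ gives a signed measure $w$ with $\int q\,dw=q(0)$ for all polynomials $q$ of degree at most $r$. Its weights alternate in sign. Writing $T_r$ for the Chebyshev polynomial, its total variation is therefore
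$$T_r\Big(\frac{\ell+y_0}{\ell-y_0}\Big)\le\cosh(60\sqrt{c_0}).$$
Let $\alpha$ be the mass of $w^-$. The probability measures
$$\omega_1=\frac{w^+}{1+\alpha},\qquad\omega_2=\frac{\delta_0+w^-}{1+\alpha}$$
have equal moments through degree $r$, where $\delta_0$ is the point mass at zero. Choose $c_0$ so that $\omega_2(\{0\})\ge(1+\zeta+\varepsilon)/2$.

Let $n'=y_0M/100$. For each $\omega\in\{\omega_1,\omega_2\}$, form a random measure as follows. Draw positive weights from a Poisson process of intensity $n'\omega(dy)/y$. Place them at independent uniform points, and add $n'\omega(\{0\})U$. The total mass has mean $n'$ and variance at most $n'\ell$, so its ratio to $n'$ tends to 1 in probability as $M$ grows.

After normalization, each construction satisfies its hypothesis with probability at least $0.98$:

- For $\omega_1$, there are at most $M$ atoms by Markov's inequality. Lemma C.1 covers them with $k$ caps.
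- For $\omega_2$, the uniform component has weight at least $\zeta+\varepsilon+c$. At least $ce^{2L}\ge e^L$ caps are needed.

Draw a Poisson sample with the unnormalized measure as its intensity. Under either construction, its distinct locations are independent and uniform. The numbers of locations of multiplicity $j\ge1$ are independent Poisson variables with means
$$n'\int\frac{y^{j-1}e^{-y}}{j!}\,\omega(dy).$$
The total variation distance between the two samples is at most the sum of the absolute differences of these means. Expanding $e^{-y}$ and cancelling the matched moments bounds this sum by
$$n'\sum_{q>r}(2\ell)^q/q!\le0.01.$$
With probability at least $0.99$, the sample has at least $n'/2$ points. In random order, they are independent draws from the normalized measure. A successful test using at most $n'/2$ samples would thus contradict the total variation bound. Since $n'=\Theta(M/\log M)$, this proves (c). □

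### C.3 LOWER BOUND IN THEOREM 3

The law $U$ has $\mathcal N_*\ge e^L$. We give two random alternatives that are hard to distinguish from it.

**The term $k\sqrt{d/L}$.** Mix $U$, with weight $1-1/k$, and the uniform law on $N_0$ independent uniform points, with weight $1/k$. By Lemma C.1, this mixture has $\mathcal N_*\le k$ with probability at least $0.99$. Unless an atom is drawn twice, its sample can be coupled exactly to a sample from $U$. The probability of a repetition is at most $n^2/(k^2N_0)$. A successful test therefore needs $n\ge ck\sqrt{N_0}$.

**The term $kd\log k/L^2$.** We use a sparse Gaussian mixture and a conditioned second moment, as in Banks et al. (2018). Let $p=4/k$ and $t=6\gamma\sqrt D=12\sqrt L$. Draw one uniform unit vector $w$. Let $v$ be the direction of
$$x=t\xi w+g,$$
where $g$ is standard Gaussian and the independent variable $\xi\in\{0,\pm1\}$ is symmetric with $\Pr(\xi\ne0)=p$.

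Assumption 1 gives $t\le\sqrt D$. Given $\xi=1$, the events $\langle g,w\rangle\ge-t/2$ and $\|g\|\le2\sqrt D$ hold together with probability at least $1/2$. They imply $\langle v,w\rangle\ge\gamma$. Hence $\mathcal N_*\le k$ for every $w$.

It suffices to compare the unnormalized observations with standard Gaussian vectors. Put $h=pn$. Condition on at most $20h$ of $\xi_1,\dots,\xi_n$ being nonzero, an event of probability at least $0.95$. Let $\Lambda$ be the resulting likelihood ratio, and let $V=\sum_i\xi_i\xi_i'$ for two independent unconditioned label vectors. Gaussian integration and the spherical bound $\mathbb Ee^{r\langle w,w'\rangle}\le e^{r^2/(2D)}$ give
$$\mathbb E\Lambda^2\le0.95^{-2}\,\mathbb E\big[e^{t^4V^2/(2D)}\mathbf 1_{\{|V|\le20h\}}\big].$$
The summands of $V$ are centered and bounded by 1, with total variance $ph$. Bennett's inequality and concavity of the logarithm show that, for $0\le r\le20h$,
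$$\Pr(|V|\ge r)\le2\exp\Big(-\frac r2\log\Big(1+\frac r{ph}\Big)\Big)\le2e^{-\alpha r^2},\qquad \alpha=\frac{\log(1+20/p)}{40h}.$$
If $n\le ckd\log k/L^2$, then $t^4/(2D)\le\alpha/1000$. Integrating the tail gives $\mathbb E\Lambda^2\le1.003/0.95^2$. After undoing the conditioning, the total variation distance is at most
$$0.05+\tfrac12\sqrt{\mathbb E\Lambda^2-1}<1/3,$$
so no test succeeds.

The larger of the two lower bounds is at least half their sum, which proves Theorem 3. □
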